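\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}

\title{Quantum phase estimation for non-diagonalizable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

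\begin{document}
\maketitle

\begin{abstract}
Quantum phase estimation attaches an eigenvalue estimate to each eigenvector in a superposition. Shao extended it to diagonalizable matrices with real eigenvalues, and later work allows superpositions of eigenvectors whose eigenvalues lie on a known curve. We give an algorithm for any square matrix and any input state, with generalized eigenvectors in place of eigenvectors. The eigenvalues may be complex and arbitrarily close to each other. The algorithm uses a block-encoding of the matrix with normalization $\alpha$, a unitary that prepares the input, a bound $d$ on the size of the Jordan blocks, and a bound $\kappa$ on the condition number of a Jordan basis. For fixed $d\geq2$ and a small constant error in the output state, it reaches precision $\epsilon$ with $O((\alpha\kappa^2/\epsilon)^{2d-1})$ queries. We prove that this is optimal up to a factor depending on $d$, even for real eigenvalues, once $\kappa$, $\alpha/\epsilon$ and the dimension are large enough. For $d=1$ the upper bound holds with one extra logarithmic factor.
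\end{abstract}

\section{Introduction}

Quantum phase estimation (QPE) is the basic quantum method for eigenvalue problems. For a unitary or Hermitian matrix, it takes a superposition of eigenvectors and writes an estimate of the eigenvalue next to each of them \cite{Kitaev,AL}. Shao \cite{Shao} asked for the same transformation for diagonalizable matrices, and his main theorem provides it when all eigenvalues are real. The role of diagonalizability is to make every input a superposition of eigenvectors. But for any matrix, every input is a superposition of \emph{generalized} eigenvectors. The question therefore makes sense for all matrices, and this is the form in which we study it.

Let $\lambda_1,\lambda_2,\ldots$ be the distinct eigenvalues of an $n\times n$ matrix $M$. Let $P_j$ be the projector onto the generalized eigenspace of $\lambda_j$ along the other generalized eigenspaces. Any state can be written as
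\[
\ket\phi=\sum_j\beta_j\ket{E_j},\qquad \beta_j\ket{E_j}=P_j\ket\phi,
\]
with unit generalized eigenvectors $\ket{E_j}$. We say that $M$ has \emph{type} $(\alpha,\kappa,d)$ if $\|M\|\leq\alpha$ and, for some diagonal matrix $\Lambda$,
\begin{equation}\label{type}
M=S(\Lambda+N)S^{-1},\quad \Lambda N=N\Lambda,\quad N^d=0,\quad \|N\|\leq\alpha,\quad \|S\|\,\|S^{-1}\|\leq\kappa .
\end{equation}
Every matrix has a type. Indeed, the Jordan form of $M/\alpha$ gives (\ref{type}), with $d$ the size of the largest block and $\kappa$ the condition number of the Jordan basis. For $d=1$, $\kappa$ is the condition number $\kappa(E)$ of \cite{Shao}.

As in QPE, an estimate may be a superposition of several good values. Suppose that each basis state $\ket k$ of a register stands for a complex number $z_k$ fixed in advance. Different basis states may stand for the same number. An \emph{$\epsilon$-label} of $\lambda$ is a unit vector in the span of $\{\ket k:|z_k-\lambda|\leq\epsilon\}$.

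\begin{prob}\label{problem}
Let $M$ have known type $(\alpha,\kappa,d)$, and let $0<\epsilon\leq\alpha$ and $0<\delta\leq1/2$. We are given a unitary $O_M$ whose top left block is $M/\alpha$ (an $\alpha$-block-encoding), and a unitary $O_\phi$ that prepares $\ket\phi=\sum_j\beta_j\ket{E_j}$. Output a state within trace distance $\delta$ of a state proportional to
\begin{equation}\label{target}
\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j},
\end{equation}
where each $\ket{\tilde\lambda_j}$ is an $\epsilon$-label of $\lambda_j$.
\end{prob}

A query is one use of an oracle or its inverse, possibly controlled. The problem in \cite{Shao} is phrased in terms of copies of $\ket\phi$. The algorithm there uses amplitude amplification, so it also relies on a preparation unitary. Throughout the paper, $C$, $c$ and the constants hidden in $O(\cdot)$, $\Omega(\cdot)$ are positive and depend only on $d$.

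\subsection{Our results}

The algorithm of \cite{Shao} prepares the history of a solution of $\x'=2\pi iM\x$ and applies a Fourier transform. A complex eigenvalue makes this solution grow or decay exponentially. A Jordan block makes it grow polynomially and turns it away from $\ket{E_j}$. We replace the differential equation by a recurrence of order $d$ in two discrete time variables. The initial value does not determine the solution of this recurrence. However, the solution we want is bounded, and we show that every approximate solution of moderate size gives nearly the same output. Such a solution can be found by regularized least squares.

\begin{thm}[Informal of Theorem \ref{thm:upper}]
For each fixed $d\geq2$, Problem \ref{problem} can be solved with
\[
O\left(\left(\frac{\alpha\kappa^2}{\epsilon\delta}\right)^{2d-1}\log^2\frac1\delta\right)
\]
queries. For $d=1$ the same bound holds with an extra factor $\log(\alpha\kappa^2/\epsilon\delta)$.
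\end{thm}

The algorithm needs no gap between eigenvalues, and its gate count is close to its query count. For a diagonalizable $s$-sparse matrix and constant $\delta$, it takes time $\widetilde O(s\|M\|_{\max}\kappa^2/\epsilon)$ when the oracles are efficient. Here $\|M\|_{\max}$ is the largest absolute value of an entry. The bounds in \cite{Shao} are $\widetilde O(s\rho^2\kappa^2/\epsilon^2)$ for real eigenvalues, and $\widetilde O(s\rho^3\kappa^6/\epsilon^3)$ for complex eigenvalues with an input of the special form $\sum_j\beta_j\ket{E_j}\ket{\overline E_j}$. They are stated in terms of a bound $\rho\geq1$ on the eigenvalues, so the comparison is direct when $\|M\|_{\max}=O(\rho)$.

Our second result shows that the exponents of both $\kappa$ and $\epsilon$ are the right ones as soon as Jordan blocks are allowed.

\begin{thm}[Informal of Theorem \ref{thm:lower}]
Fix $d\geq2$. Let $\delta\leq1/100$, and let $\kappa$ and $\alpha/\epsilon$ exceed a constant depending on $d$. Then Problem \ref{problem} requires
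\[
\Omega\left(\delta\left(\frac{\alpha\kappa^2}{\epsilon\delta}\right)^{2d-1}\right)
\]
queries to $O_M$, even for matrices of dimension $O(\kappa^2/\delta)$ with real eigenvalues and a known input state.
\end{thm}

Thus, in this range of parameters and for $\delta=1/100$, the query complexity of Problem \ref{problem} is
\[
\Theta\big((\alpha\kappa^2/\epsilon)^{2d-1}\big),
\]
with no logarithmic factors. The lower bound allows the labels to depend on $M$ and $\ket\phi$ in any way. In our algorithm, as in QPE, the label of $\lambda_j$ depends only on $\lambda_j$ and the known parameters. The lower bound also rules out a cost polylogarithmic in $1/\delta$ when $d\geq2$.

\subsection{Related works}

For diagonalizable matrices with real eigenvalues, Shao and Liu \cite{SL} reduced the cost to $\widetilde O(\alpha\kappa/\epsilon)$. In that special case their bound is better than ours, and we do not improve it. Low and Su \cite{LS} introduced Chebyshev history states for non-normal matrices. They used them to estimate an eigenvalue of a matrix with real spectrum from an approximate eigenvector.

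The closest work is that of Alase and Karuvade \cite{AK}, whose notion of a label we follow. Their matrix need not be diagonalizable, but the input must be a superposition of ordinary eigenvectors. The corresponding eigenvalues must lie on a known curve, and a thin strip beside the curve must be free of eigenvalues. With Jordan blocks of size $d$, their cost grows as $\epsilon^{-d}$. For superpositions of ordinary eigenvectors, Theorem \ref{thm:upper} gives the same power of $\epsilon$, up to a logarithm, without the curve or the strip. Our lower bound shows that general inputs are strictly harder when $d\geq2$.

Several recent algorithms solve related tasks. Dalzell and Su \cite{DS} implement the projector onto the generalized eigenspaces of a region that is separated from the rest of the spectrum by a gap. Guti\'errez, Laneve and Sanz \cite{GLS} implement polynomials of arbitrary matrices. The algorithms of \cite{ZZHY,ZWY} return classical estimates of one or a few complex eigenvalues. These works do not prepare the state (\ref{target}) for a general input.

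We use several known ideas. Reading eigenvalues from a history state comes from \cite{Shao}, and the Chebyshev form of the history comes from \cite{LS}. Products of Chebyshev polynomials in the real and imaginary parts are used classically for normal matrices in \cite{MMSUW}. The use of boundedness to recover conjugate eigenvalues is inspired by Rosenblum's proof of the Fuglede--Putnam theorem \cite{Rosenblum}. The cutoff in Lemma \ref{lem:division} is a Jackson kernel. Regularized least squares is standard; see \cite{CMP} for quantum versions. The lower bound uses the hybrid argument \cite{BBBV}, together with the classical fact that two Jordan blocks can be much less separated than their eigenvalues \cite{Varah}.

\subsection{Organization of the paper}

Section \ref{sec:upper} describes and analyzes the algorithm. Section \ref{sec:lower} proves the lower bound. The Fourier analysis of the labels is in Appendix \ref{app:labels}, and the block-encoding of our linear system is in Appendix \ref{app:encoding}.

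\section{A quantum algorithm for general matrices}\label{sec:upper}

In this section we divide $M$ and $\epsilon$ by $2\alpha$ and multiply $S$ by a scalar, so that
\begin{equation}\label{normalization}
\|M\|,\ \|\Lambda\|,\ \|N\|,\ \epsilon\ \leq\ \tfrac12,\qquad \|S^{-1}\|\leq1,\qquad\|S\|\leq\kappa .
\end{equation}
We say that $\ket\phi$ has \emph{height} at most $h$ if $(M-\lambda_j)^hP_j\ket\phi=0$ for all $j$. Every state has height at most $d$, and a superposition of ordinary eigenvectors has height at most $1$. We fix a known bound $h\in\{1,\ldots,d\}$ on the height and put
\[
p=d+h-1 .
\]
The general case of Problem \ref{problem} is $h=d$ and $p=2d-1$.

\subsection{Main idea}

Consider $M=\left(\begin{smallmatrix}\lambda&\nu\\0&\lambda\end{smallmatrix}\right)$ and the input $(0,1)^T$. The history used in \cite{Shao} is
\[
e^{2\pi iMt}(0,1)^T=e^{2\pi i\lambda t}(2\pi i\nu t,1)^T .
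\]
For large $t$ it is almost orthogonal to the input, whereas (\ref{target}) requires the second register to be unchanged. We need a history that ignores the nilpotent part and stays bounded for complex $\lambda$.

For $\theta=(\theta_1,\theta_2)$ let $z(\theta)=\cos\theta_1+i\cos\theta_2$. If $|\lambda|\leq1/2$, there is a unique $\theta^\lambda\in[\pi/3,2\pi/3]^2$ with $z(\theta^\lambda)=\lambda$. Define
\begin{equation}\label{history}
F_*(a,b)=\sum_j\cos(a\theta_1^{\lambda_j})\cos(b\theta_2^{\lambda_j})\,P_j\ket\phi,\qquad (a,b)\in\mathbb Z^2 .
\end{equation}
Multiplying $F_*$ by a window of width about $1/\epsilon$ and applying a Fourier transform gives (\ref{target}). To find an equation for $F_*$, set
\[
(ZF)(a,b)=\frac{F(a+1,b)+F(a-1,b)}2+i\,\frac{F(a,b+1)+F(a,b-1)}2 .
\]
The operator $Z$ multiplies the $j$-th term of (\ref{history}) by $\lambda_j$, and it commutes with matrices acting on the values of $F$. Hence
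\begin{equation}\label{recurrence}
(Z-M)^hF_*=0,\qquad F_*(0)=\ket\phi .
\end{equation}

These equations involve only $M$ and $\ket\phi$, but they have many other solutions. The guiding analogy is Liouville's theorem: an entire function is not determined by its value at the origin, while a bounded one is. We will solve (\ref{recurrence}) approximately on a box much larger than the window, and penalize the size of the solution. Proposition \ref{prop:stability} shows that this is enough.

\subsection{Error analysis}

Let $\Pi_j$ be the orthogonal projector onto the $\lambda_j$-eigenspace of $\Lambda$. It commutes with $N$, and $P_j=S\Pi_jS^{-1}$. By (\ref{normalization}) and the orthogonality of the $\Pi_j$, any vectors $a_j$ and $x$ satisfy
\begin{equation}\label{sandwich}
\min_j\|a_j\|\,\|S^{-1}x\|\ \leq\ \Big\|\sum_ja_j\otimes P_jx\Big\|\ \leq\ \kappa\max_j\|a_j\|\,\|S^{-1}x\| .
\end{equation}

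Let $R\geq3$ be an odd integer, to be chosen later. Let $L$ be the power of two with $2R<L\leq4R$, and put
\begin{equation}\label{parameters}
m=5pR,\qquad\gamma=\epsilon/2,\qquad
\ell=\begin{cases}1,&p\geq3,\\ \ln R,&p\leq2.\end{cases}
\end{equation}
With $\operatorname{sinc}t=(\sin t)/t$, define the window and the associated vectors by
\begin{equation}\label{window}
g_a=\sqrt{\frac{3\gamma}{2\pi}}\operatorname{sinc}^2\frac{a\gamma}2,\qquad
v(t)=\sum_{|a|\leq R}g_a\cos(at)\ket{a\bmod L},\qquad w(\theta)=v(\theta_1)\otimes v(\theta_2).
\end{equation}
Let $\cF$ be the quantum Fourier transform on $\C^L\otimes\C^L$. The basis state $\ket{k_1,k_2}$ stands for the number $z(2\pi k_1/L,2\pi k_2/L)$. The following lemma is proved in Appendix \ref{app:labels}.

\begin{lem}\label{lem:labels}
For all $\theta$ we have $\|w(\theta)\|\leq2$ and $\|\nabla w(\theta)\|\leq C/\epsilon$. If $\epsilon R$ exceeds an absolute constant and $|\lambda|\leq1/2$, then $\lambda$ has an $\epsilon$-label $\ket{\tilde\lambda}$, depending only on $\lambda,\epsilon,L$, such that
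\[
\|\cF w(\theta^\lambda)-\ket{\tilde\lambda}\|\leq\frac C{\epsilon R}.
\]
\end{lem}

It therefore suffices to prepare a state proportional to $V\ket\phi$, where
\[
V=\sum_jw(\theta^{\lambda_j})\otimes P_j,\qquad\|V\|\leq2\kappa .
\]

Next we fix the norm in which the size of a history is measured. Let $\cB_k=\{-k,\ldots,k\}^2$. The operator $Z$ maps functions on $\cB_k$ to functions on $\cB_{k-1}$. For a function $F$ on a box, let
\[
\|F\|_\omega^2=\sum_\xi\omega(\xi)^2\|F(\xi)\|^2,\qquad
\omega(\xi)=\left(\frac1{R^2}+\frac1{(1+|\xi|^2)\ln R}\right)^{1/2},
\]
where the sum runs over the box on which $F$ is defined. The values of $\omega$ at neighbouring points differ by a factor of at most $2$. Also, $\sum_{\xi\in\cB_m}(1+|\xi|^2)^{-1}=O(\ln R)$. Thus
\begin{equation}\label{weights}
\|ZF\|_\omega\leq4\|F\|_\omega,\qquad\sum_{\xi\in\cB_m}\omega(\xi)^2\leq C .
\end{equation}

A vector-valued trigonometric polynomial $f(\theta)=\sum_\xi\hat f(\xi)e^{i\xi\cdot\theta}$ has degree at most $k$ if $\hat f$ is supported on $\cB_k$. For such an $f$ and a function $F:\cB_k\to\C^n$, define
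\[
F[f]=\sum_\xi\hat f(\xi)\otimes F(\xi),\qquad\|f\|_*^2=\sum_\xi\omega(\xi)^{-2}\|\hat f(\xi)\|^2 .
\]
The Cauchy--Schwarz inequality and a shift of the summation index give
\begin{equation}\label{pairing}
\|F[f]\|\leq\|f\|_*\|F\|_\omega,\qquad F[zf]=(ZF)[f]\quad\text{if }\deg f\leq k-1 .
\end{equation}
By Parseval's identity, with the uniform probability measure on the torus,
\begin{equation}\label{dual}
\|f\|_*^2\leq\min\Big\{R^2\|f\|_{L^2}^2,\ \big(\|f\|_{L^2}^2+\|\nabla f\|_{L^2}^2\big)\ln R\Big\}.
\end{equation}
The windowed history of $F$ is
\begin{equation}\label{Fw}
F[w]=\sum_{|a|,|b|\leq R}g_ag_b\,\ket{a\bmod L}\ket{b\bmod L}\otimes\frac14\sum_{\pm,\pm}F(\pm a,\pm b).
\end{equation}
In particular, $F_*[w]=V\ket\phi$.

The key step is to divide $w-w(\theta^\lambda)$ by $(z-\lambda)^p$ with a small remainder.

\begin{lem}\label{lem:division}
Let $|\lambda|\leq1/2$. There are trigonometric polynomials $y$ and $y^0$, of degrees at most $m-p$ and $m$ respectively, such that
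\[
w-w(\theta^\lambda)=(z-\lambda)^py+y^0,\qquad
\|y^0\|_*\leq\frac C{\epsilon R},\qquad\|y\|_*\leq\frac{C\ell R^{p-1}}\epsilon .
\]
\end{lem}

\begin{proof}
Write $f=w-w(\theta^\lambda)$, $r=|z-\lambda|$ and $\mu=\min\{R,1/r\}$. Note that $r\leq\sqrt2+1/2<1.92$ and $r\mu\leq1$. For $t\in[0,\pi]$ and $t'\in[\pi/3,2\pi/3]$,
\[
|\cos t-\cos t'|=2\sin\frac{t+t'}2\,\Big|\sin\frac{t-t'}2\Big|\geq\frac{|t-t'|}\pi .
\]
So $|\theta-\theta^\lambda|\leq\pi r$ on $[0,\pi]^2$. The functions $f$ and $r$ are even in each variable. Lemma \ref{lem:labels} and integration in polar coordinates around $\theta^\lambda$ therefore give
\begin{equation}\label{integrals}
\|f\|\leq\frac{Cr}\epsilon,\qquad\int\mu^2\leq C\ln R,\qquad\int\mu^k\leq CR^{k-2}\quad(3\leq k\leq 2p+4).
\end{equation}

Let $T_R$ be the Chebyshev polynomial of degree $R$, and let $\psi(x)=T_R(x)/(Rx)$. Since $R$ is odd, $T_R(x)=\pm\sin(R\arcsin x)$. Hence $\psi$ is an even polynomial of degree $R-1$ with $|\psi(0)|=1$ and $|\psi(x)|\leq\min\{1,1/(R|x|)\}$ on $[-1,1]$. For $0<x\leq0.96$, Bernstein's inequality gives $|\psi'(x)|\leq4R$ and $|T_R'(x)|\leq4R$. The identity $\psi'=T_R'/(Rx)-\psi/x$ then gives $|\psi'(x)|\leq5/x$ as well. It follows that $Q=\psi(r/2)^4$ satisfies
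\begin{equation}\label{cutoff}
0\leq Q\leq\min\{1,16(\mu/R)^4\},\qquad|\nabla Q|\leq C\mu,\qquad1-Q\leq C\mu r .
\end{equation}

Now $1-Q$ is a polynomial of degree $2(R-1)$ in $r^2=(z-\lambda)\overline{(z-\lambda)}$, with no constant term. So $G=(1-Q)/(z-\lambda)$ is a trigonometric polynomial of degree at most $4R-5$, and $|G|\leq C\mu$. Set
\[
y=fG^p,\qquad y^0=f\,\big(1-(1-Q)^p\big).
\]
Then $f=(z-\lambda)^py+y^0$. The degrees are at most $R+p(4R-5)\leq m-p$ and $R+4pR\leq m$.

Pointwise, $\|y^0\|\leq pQ\|f\|\leq C\mu^3/(\epsilon R^4)$. By (\ref{integrals}), $\|y^0\|_{L^2}\leq C/(\epsilon R^2)$, and (\ref{dual}) gives the bound on $\|y^0\|_*$.

Similarly, $\|y\|\leq C\mu^{p-1}/\epsilon$ pointwise. Thus $\|y\|_{L^2}\leq CR^{p-2}/\epsilon$ if $p\geq3$, and $\|y\|_{L^2}\leq C\sqrt{\ln R}/\epsilon$ if $p=2$. In both cases the first bound in (\ref{dual}) suffices.

Finally let $p=1$. Differentiating $(z-\lambda)G=1-Q$ gives $r|\nabla G|\leq C\mu$. Hence
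\[
\|\nabla y\|\leq\|\nabla f\|\,|G|+\|f\|\,|\nabla G|\leq C\mu/\epsilon .
\]
Together with $\|y\|\leq C/\epsilon$, the second bound in (\ref{dual}) gives $\|y\|_*\leq C(\ln R)/\epsilon$.
\end{proof}

\begin{prop}\label{prop:stability}
Every function $F:\cB_m\to\C^n$ satisfies
\[
\|F[w]-VF(0)\|\leq\frac{C\kappa}{\epsilon R}\Big(\|F\|_\omega+\ell R^p\,\|(Z-M)^hF\|_\omega\Big).
\]
\end{prop}

\begin{proof}
Put $J=\Lambda+N$ and $F_j=\Pi_jS^{-1}F$. Let $y_j$ and $y_j^0$ be given by Lemma \ref{lem:division} for $\lambda_j$. By (\ref{pairing}),
\begin{equation}\label{split}
F[w]-VF(0)=(I\otimes S)\sum_jF_j[w-w(\theta^{\lambda_j})]
=(I\otimes S)\sum_j\Big(F_j[y_j^0]+\big((Z-\lambda_j)^pF_j\big)[y_j]\Big).
\end{equation}
On functions with values in the range of $\Pi_j$ we have $Z-\lambda_j=(Z-J)+N$. The two summands commute and $N^d=0$. So, on $\cB_{m-p}$,
\[
(Z-\lambda_j)^pF_j=\sum_{k=0}^{d-1}\binom pkN^k(Z-J)^{p-k}F_j .
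\]
Every exponent $p-k$ is at least $h$. Hence (\ref{normalization}) and (\ref{weights}) give
\[
\|(Z-\lambda_j)^pF_j\|_\omega\leq C\|(Z-J)^hF_j\|_\omega=C\|\Pi_jS^{-1}(Z-M)^hF\|_\omega .
\]
The $j$-th term of the last sum in (\ref{split}) therefore has norm at most
\[
\frac C{\epsilon R}\Big(\|\Pi_jS^{-1}F\|_\omega+\ell R^p\|\Pi_jS^{-1}(Z-M)^hF\|_\omega\Big).
\]
This term lies in the range of $I\otimes\Pi_j$, so different terms are orthogonal. Sum the squares over $j$, and use $\|S^{-1}\|\leq1$ and $\|S\|\leq\kappa$.
\end{proof}

Neither the number of eigenvalues nor the distance between them enters this estimate.

\subsection{Main results}

We use the following quantum linear solver.

\begin{lem}[\cite{Costa}; see also {\cite[Lemma 2.14]{AK}}]\label{lem:solver}
Suppose that we have an $\alpha_H$-block-encoding of a matrix $H$ with $\|H^{-1}\|\leq1/\tau$, and a unitary that prepares a state proportional to a vector $b$. For $0<\eta\leq1/2$, a state $\eta$-close to $H^{-1}b/\|H^{-1}b\|$ can be prepared with $O((\alpha_H/\tau)\log(1/\eta))$ uses of these unitaries. The procedure succeeds with probability $\Omega(1)$ and indicates whether it has succeeded.
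\end{lem}

The unknowns of our linear system are a vector $u\in\C^L\otimes\C^L\otimes\C^n$ and a function $F:\cB_m\to\C^n$. We store them as
\[
\x=(u,\ \kappa^{-1}\omega F),\qquad\|\x\|^2=\|u\|^2+\kappa^{-2}\|F\|_\omega^2 .
\]
The scaling is chosen so that $u$ will carry a constant fraction of the norm. Define a rectangular matrix $\cA$ and a vector $\bb$ by
\begin{equation}\label{system}
\cA\x=\frac1\kappa\begin{pmatrix}\omega\,(Z-M)^hF\\ \omega(0)\,F(0)\\ \omega(0)\,(u-F[w])\end{pmatrix},\qquad
\bb=\frac1\kappa\begin{pmatrix}0\\ \omega(0)\ket\phi\\0\end{pmatrix}.
\end{equation}
The first block is a function on $\cB_{m-h}$. The regularized form of $\cA\x=\bb$ is the square system
\begin{equation}\label{regularized}
H\begin{pmatrix}\rr\\ \x\end{pmatrix}=\begin{pmatrix}\bb\\0\end{pmatrix},\qquad
H=\begin{pmatrix}\tau I&\cA\\ \cA^\dagger&-\tau I\end{pmatrix},\qquad\tau=\frac1{\ell R^p}.
\end{equation}
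Since $H^2=(\tau^2+\cA\cA^\dagger)\oplus(\tau^2+\cA^\dagger\cA)$, we have $\|H^{-1}\|\leq1/\tau$. Appendix \ref{app:encoding} gives an $O(1)$-block-encoding of $H$ that uses $O(1)$ queries to $O_M$.

\begin{algorithm}[ht]
\caption{Quantum eigenvalue estimation for general matrices}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The oracles $O_M,O_\phi$ and the parameters $\alpha,\kappa,d,h,\epsilon,\delta$.
\ENSURE A state within trace distance $\delta$ of the normalized state (\ref{target}).
\STATE Rescale as in (\ref{normalization}). Let $R$ be the least odd integer with $R\geq C_0\kappa^2/(\epsilon\delta)$, where $C_0$ is a large constant depending on $d$.
\STATE Apply Lemma \ref{lem:solver} to (\ref{regularized}) with $\eta=\delta/C_0$.
\STATE Measure whether the state lies in the block of coordinates that holds $u$.
\STATE If step 2 or step 3 fails, return to step 2. Give up after $\lceil C_0\log(1/\delta)\rceil$ attempts.
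\STATE Apply $\cF$ to the register $\C^L\otimes\C^L$ and return the state.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $M$ have type $(\alpha,\kappa,d)$, and let $\ket\phi$ have height at most $h$, where $1\leq h\leq d$. Let $p=d+h-1$. Then Algorithm \ref{alg} solves Problem \ref{problem} with
\[
O\left(\ell\left(\frac{\alpha\kappa^2}{\epsilon\delta}\right)^p\log^2\frac1\delta\right)
\]
queries to $O_M$ and $O_\phi$. Here $\ell=1$ if $p\geq3$, and $\ell=O(\log(\alpha\kappa^2/\epsilon\delta))$ otherwise. The number of other gates per query is polynomial in $\log(\alpha\kappa^2/\epsilon\delta)$ and in the number of qubits on which the oracles act.
\end{thm}

\begin{proof}
The constants $C,c$ below do not depend on $C_0$.

\emph{An exact solution of small norm.} By (\ref{recurrence}) and (\ref{Fw}), the vector $\x_*=(V\ket\phi,\kappa^{-1}\omega F_*)$ satisfies $\cA\x_*=\bb$. For large $C_0$, Lemma \ref{lem:labels} gives $\|w(\theta^{\lambda_j})\|\geq1/2$. Applying (\ref{sandwich}) twice, we get
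\[
\|F_*(\xi)\|\leq\kappa\|S^{-1}\ket\phi\|\leq2\kappa\|V\ket\phi\|\qquad\text{for all }\xi .
\]
With (\ref{weights}) this yields
\begin{equation}\label{xstar}
\|\x_*\|\leq C\|V\ket\phi\| .
\end{equation}

\emph{The regularized solution.} Let $(\rr,\x)$ solve (\ref{regularized}), and write $\x=(u,\kappa^{-1}\omega F)$. The two block rows say that $\cA(\x_*-\x)=\tau\rr$ and $\cA^\dagger\rr=\tau\x$. Taking the inner product of the first equation with $\rr$ gives $\|\rr\|^2=\langle\x,\x_*-\x\rangle$. Thus $\|\rr\|^2+\|\x\|^2\leq\|\x\|\,\|\x_*\|$, and so
\begin{equation}\label{minimal}
\|(\rr,\x)\|\leq\|\x_*\| .
\end{equation}
In particular $\|\cA\x-\bb\|\leq\tau\|\x_*\|$. We also have $\tau/\omega(0)\leq\tau\sqrt{\ln R}\leq1/R$. Reading off the blocks of $\x$ and of (\ref{system}), we obtain
\[
\|F\|_\omega\leq\kappa\|\x_*\|,\qquad \ell R^p\|(Z-M)^hF\|_\omega\leq\kappa\|\x_*\|,
\]
\[
\|F(0)-\ket\phi\|\leq\frac\kappa R\|\x_*\|,\qquad\|u-F[w]\|\leq\frac\kappa R\|\x_*\| .
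\]
Proposition \ref{prop:stability}, the bound $\|V\|\leq2\kappa$ and (\ref{xstar}) now give
\begin{equation}\label{uerror}
\|u-V\ket\phi\|\leq\|u-F[w]\|+\|F[w]-VF(0)\|+\|V\|\,\|F(0)-\ket\phi\|\leq\frac{C\kappa^2}{\epsilon R}\|V\ket\phi\| .
\end{equation}

\emph{The output state.} Let $\Phi=\sum_j\ket{\tilde\lambda_j}\otimes P_j\ket\phi$, with the labels of Lemma \ref{lem:labels}. By that lemma and (\ref{sandwich}),
\begin{equation}\label{lerror}
\|(\cF\otimes I)V\ket\phi-\Phi\|\leq\frac{C\kappa}{\epsilon R}\|S^{-1}\ket\phi\|\leq\frac{C\kappa}{\epsilon R}\|\Phi\| .
\end{equation}
For large $C_0$, the relative errors in (\ref{uerror}) and (\ref{lerror}) are at most $\delta/20$. Normalizing two vectors at most doubles their relative error. Hence $(\cF\otimes I)u/\|u\|$ is within $\delta/5$ of $\Phi/\|\Phi\|$.

By (\ref{xstar})--(\ref{uerror}), $\|u\|\geq\frac12\|V\ket\phi\|\geq c\|(\rr,\x)\|$. So each attempt succeeds with probability $\Omega(1)$. On success, the state after step 3 is within $C\eta\leq\delta/4$ of $u/\|u\|$. All attempts fail with probability at most $\delta/4$. The total error in trace distance is less than $\delta$.

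Each attempt makes $O(\ell R^p\log(1/\delta))$ queries, and $R=O(\alpha\kappa^2/\epsilon\delta)$ in the original units. This proves the query bound. The gate count follows from Appendix \ref{app:encoding}.
\end{proof}

\subsection{Sparse matrices}

Suppose that $M$ has at most $s$ nonzero entries in each row and column, and that oracles return their positions and values. Then $O(1)$ oracle calls give a block-encoding with $\alpha=s\|M\|_{\max}$. The number of other gates is polylogarithmic in $n$ and in the inverse error \cite[Lemma 48]{GSLW}. Appendix \ref{app:encoding} shows that an inverse polynomial error is harmless. Taking $h=d$ in Theorem \ref{thm:upper} gives the following.

\begin{cor}
Fix $d\geq1$ and $\delta$. Let $M$ be $s$-sparse and of type $(s\|M\|_{\max},\kappa,d)$. If the sparse oracles and $O_\phi$ take polylogarithmic time, then Problem \ref{problem} can be solved in time
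\[
\widetilde O\big((s\|M\|_{\max}\kappa^2/\epsilon)^{2d-1}\big),
\]
where $\widetilde O$ hides factors polylogarithmic in $n$ and $s\|M\|_{\max}\kappa/\epsilon$.
\end{cor}

\section{A lower bound for non-diagonalizable matrices}\label{sec:lower}

\subsection{Main result}

\begin{thm}\label{thm:lower}
For each $d\geq2$ there are constants $C_d,c_d>0$ with the following property. Let $\kappa\geq C_d$, $0<\epsilon\leq\alpha/C_d$, $0<\delta\leq1/100$ and $n\geq C_d\kappa^2/\delta$. Suppose that an algorithm solves Problem \ref{problem} for all $n\times n$ matrices of type $(\alpha,\kappa,d)$ with real eigenvalues. Then in the worst case it makes at least
\[
c_d\,\delta\left(\frac{\alpha\kappa^2}{\epsilon\delta}\right)^{2d-1}
\]
queries to $O_M$. This holds even if it is given a classical description of $\ket\phi$.
\end{thm}

The proof starts from two Jordan blocks of size $d$ whose eigenvalues differ by $\sigma$. A coupling of size $\sigma^{2d-1}$ changes their spectral projectors by a constant, while the eigenvalues stay fixed. We place a long chain of such blocks across an interval of length $4\epsilon$. The labels at the two ends of the chain are orthogonal, so the labels must vary along it. A change of basis with condition number $O(\kappa)$ magnifies the effect of this variation by a factor of order $\kappa^2$, and does not magnify the coupling. This lets us take $\sigma$ of order $\epsilon\delta/\kappa^2$.

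\subsection{Proof of Theorem \ref{thm:lower}}

By scaling, assume $\alpha=1$. Put $p=2d-1\geq3$. Let $\chi\geq4$ be an integer, later chosen proportional to $\kappa$, and set
\[
K=\left\lfloor\frac{\chi^2}{66\delta}\right\rfloor\geq\chi^2,\qquad\sigma=\frac{4\epsilon}K .
\]
Note that $\chi\sigma\leq\epsilon$. On $\C^K$, with basis $\ket0,\ldots,\ket{K-1}$, define
\[
U=\sum_{k=0}^{K-2}\ket{k+1}\bra k,\qquad D=\sigma\sum_{k=0}^{K-1}k\ket k\bra k,\qquad A=I+\chi(I-U).
\]
Then $[D,U^j]=j\sigma U^j$. Since $\operatorname{Re}\langle x,Ax\rangle\geq\|x\|^2$ for all $x$, we have
\begin{equation}\label{Abounds}
\|A^{-1}\|\leq1,\qquad\|A\|\leq3\chi,\qquad\|\chi(I-U)A^{-1}\|=\|I-A^{-1}\|\leq2 .
\end{equation}

On $\C^d$, with basis $\ket1,\ldots,\ket d$, let $N_0=\frac14\sum_{k=1}^{d-1}\ket k\bra{k+1}$ and $\cN(X)=N_0X-XN_0$. The expansion
\[
\cN^k(X)=\sum_{a=0}^k(-1)^{k-a}\binom kaN_0^aXN_0^{k-a}
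\]
shows that $\cN^p=0$. It also shows that $\bra1\cN^k(\ket d\bra1)\ket d$ is nonzero exactly when $k=p-1$. Let $B$ be the multiple of $\ket d\bra1$ for which $\bra1\cN^{p-1}(B)\ket d=1$, and define
\[
B_t=\sum_{k=0}^{p-1}(-t)^{p-1-k}\cN^k(B).
\]
The sum $(t+\cN)B_t$ telescopes, and $p$ is odd. So, for $0\leq t\leq1$,
\begin{equation}\label{Bt}
(t+\cN)B_t=t^pB,\qquad\bra1B_t\ket d=1,\qquad\|B_t-B_0\|\leq Ct .
\end{equation}

Choose $a_1=1$, $a_2=-2^{1-p}$, $a_3=3^{-p}$ and $a_0=-(a_1+a_2+a_3)$. Then
\begin{equation}\label{coefficients}
\sum_{j=0}^3a_j=0,\qquad\sum_{j=0}^3a_jj^pU^j=U(I-U)^2,\qquad2|a_2|+3|a_3|\leq\frac12+\frac19<\frac23 .
\end{equation}
On $\C^K\otimes\C^d$, set
\[
J_0=D\otimes I+I\otimes N_0,\qquad Y=\chi\sum_{j=0}^3a_jU^j\otimes B_{j\sigma}.
\]
From now on $A$ acts as the identity on all factors other than $\C^K$. It commutes with $Y$. The two matrices that we use are
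\[
M_b=S_b\begin{pmatrix}J_0&0\\0&J_0\end{pmatrix}S_b^{-1},\qquad
S_b=\begin{pmatrix}\chi A^{-1}&0\\0&A\end{pmatrix}\begin{pmatrix}I&bY\\0&I\end{pmatrix},\qquad b\in\{0,1\}.
\]
Both have dimension $2dK$, real eigenvalues $0,\sigma,\ldots,(K-1)\sigma$, and Jordan blocks of size $d$.

\begin{claim}\label{claim:close}
If $\epsilon$ is smaller than a constant depending on $d$, then
\[
\|S_b\|\leq C\chi,\qquad\|S_b^{-1}\|\leq C,\qquad\|M_1-M_0\|\leq C\sigma^p,\qquad\|M_b\|\leq\tfrac12 .
\]
\end{claim}

\begin{proof}
Since $\sum_ja_j=0$,
\[
Y=\chi\sum_ja_j(U^j-I)\otimes B_0+\chi\sum_ja_jU^j\otimes(B_{j\sigma}-B_0).
\]
Each $U^j-I$ is the product of $I-U$ and a matrix of norm at most $3$. The second sum has norm at most $C\chi\sigma\leq C$. So (\ref{Abounds}) gives $\|YA^{-1}\|\leq C$. The first two bounds follow from
\[
S_b=\begin{pmatrix}\chi A^{-1}&b\chi YA^{-1}\\0&A\end{pmatrix},\qquad
S_b^{-1}=\begin{pmatrix}A/\chi&-bYA^{-1}\\0&A^{-1}\end{pmatrix}.
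\]

By (\ref{Bt}) and (\ref{coefficients}),
\[
[J_0,Y]=\chi\sum_ja_jU^j\otimes(j\sigma+\cN)B_{j\sigma}=\chi\sigma^p\,U(I-U)^2\otimes B .
\]
The only nonzero block of $M_1-M_0$ is the upper right one. It equals
\[
-\chi A^{-1}[J_0,Y]A^{-1}=-\sigma^p\,U\big(\chi(I-U)A^{-1}\big)^2\otimes B,
\]
and its norm is at most $4\|B\|\sigma^p$.

Finally, $M_0=A^{-1}J_0A\oplus AJ_0A^{-1}$ and $\|[J_0,A]\|\leq\chi\sigma$. Hence $\|M_0\|\leq\|J_0\|+\chi\sigma\leq\frac14+5\epsilon$. For small $\epsilon$, both $\|M_0\|$ and $\|M_1\|$ are at most $1/2$.
\end{proof}

Let $\one=\sum_{k=0}^{K-1}\ket k$. For both matrices, the input is the state proportional to
\[
\phi=(0,\ A\one\otimes\ket d)=S_0\,(0,\ \one\otimes\ket d).
\]

\begin{claim}\label{claim:far}
Choose any $\epsilon$-labels for $M_0$ and any $\epsilon$-labels for $M_1$. The two normalized states (\ref{target}) are at trace distance at least $3\delta$.
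\end{claim}

\begin{proof}
The matrix $M_0$ is block diagonal, so its target state vanishes in the first block. Let $\Phi=(\Phi',\Phi'')$ be the unnormalized target for $M_1$, split into its two blocks. The trace distance is at least $\|\Phi'\|/\|\Phi\|$, so it suffices to bound this ratio.

Let $w_k$ be the label of the eigenvalue $k\sigma$ of $M_1$, and let $\Pi_k=\ket k\bra k\otimes I$. The spectral projector of this eigenvalue maps $\phi$ to
\begin{equation}\label{projected}
\big(\chi A^{-1}(Y\Pi_k-\Pi_kY)(\one\otimes\ket d),\ \ A\ket k\otimes\ket d\big).
\end{equation}
Define
\[
\Delta_j=\sum_{k=j}^{K-1}(w_k-w_{k-j})\otimes\ket k,\qquad\Delta=\Delta_1+a_2\Delta_2+a_3\Delta_3 .
\]
We have $\sum_kw_k\otimes(I-U)\ket k=w_0\otimes\ket0+\Delta_1$. So the second block of (\ref{projected}) gives
\begin{equation}\label{second}
\|\Phi''\|\leq\sqrt K+\chi+\chi\|\Delta_1\|\leq2\sqrt K+\chi\|\Delta_1\| .
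\end{equation}
We also have $\sum_kw_k\otimes(U^j\ket k\bra k-\ket k\bra kU^j)\one=-\Delta_j$. Apply $\bra1$ to the factor $\C^d$ of $\Phi'$, and use $\bra1B_{j\sigma}\ket d=1$. The result is $-\chi^2A^{-1}\Delta$, so
\begin{equation}\label{first}
\|\Phi'\|\geq\chi^2\|A^{-1}\Delta\| .
\end{equation}
We bound the right side in two ways.

First, the triangle inequality gives $\|\Delta_j\|\leq j\|\Delta_1\|$. By (\ref{coefficients}), $\|\Delta\|\geq\|\Delta_1\|/3$. Since $\|A\|\leq3\chi$, we get
\begin{equation}\label{rough}
\|\Phi'\|\geq\frac\chi9\|\Delta_1\| .
\end{equation}

Second, the sum of the components of $\Delta$ telescopes:
\[
(I\otimes\one^\dagger)\Delta=\sum_{j=1}^3a_j\sum_{k=0}^{j-1}w_{K-1-k}\ -\ \sum_{j=1}^3a_j\sum_{k=0}^{j-1}w_k .
\]
Since $K\geq16$, the three smallest eigenvalues are at distance at least $(K-5)\sigma>2\epsilon$ from the three largest. The labels of the two groups therefore have disjoint supports, and the two double sums are orthogonal. By (\ref{coefficients}), each has norm at least $1/3$. On the other hand, $A^\dagger\one=\one+\chi\ket{K-1}$ has norm at most $2\sqrt K$. Thus
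\[
\tfrac13\leq\|(I\otimes\one^\dagger A)A^{-1}\Delta\|\leq2\sqrt K\,\|A^{-1}\Delta\|,
\]
and (\ref{first}) gives
\begin{equation}\label{smooth}
\|\Phi'\|\geq\frac{\chi^2}{6\sqrt K}.
\end{equation}

Substituting (\ref{rough}) and (\ref{smooth}) in (\ref{second}) gives $\|\Phi''\|\leq(12K/\chi^2+9)\|\Phi'\|$. Since $K\geq\chi^2$, we conclude that
\[
\frac{\|\Phi'\|}{\|\Phi\|}\geq\frac{\chi^2}{22K}\geq3\delta .\qedhere
\]
\end{proof}

We can now finish the proof of the theorem. Take $\chi=\lfloor c\kappa\rfloor$ with $c$ small enough. If $C_d$ is large, then $\chi\geq4$, $2dK\leq n$, and Claim \ref{claim:close} applies. Pad $M_b$ and $\phi$ with zeros, and $S_b$ with an identity block, to reach dimension $n$. This does not change the target states. By Claim \ref{claim:close}, both matrices have type $(1,\kappa,d)$. Use the block-encodings
\[
O_b=\begin{pmatrix}M_b&(I-M_bM_b^\dagger)^{1/2}\\(I-M_b^\dagger M_b)^{1/2}&-M_b^\dagger\end{pmatrix}.
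\]
The square root is $1$-Lipschitz in operator norm on Hermitian matrices that are at least $\frac34I$. Since $\|M_b\|\leq1/2$, it follows that $\|O_1-O_0\|\leq2\|M_1-M_0\|\leq C\sigma^p$.

Suppose that the algorithm makes at most $q$ queries to $O_M$. Defer its measurements, and replace the queries to $O_0$ by queries to $O_1$ one at a time. The two outputs are then at trace distance at most $Cq\sigma^p$. By Claim \ref{claim:far} and correctness, they are at trace distance at least $3\delta-2\delta=\delta$. Since $\sigma\leq C\epsilon\delta/\kappa^2$, we obtain $q\geq c_d\,\delta\,(\kappa^2/\epsilon\delta)^p$. \qed

\begin{rem}{\rm
Conjugation by $\operatorname{diag}(1,4,\ldots,4^{d-1})$ turns $N_0$ into the usual nilpotent Jordan block. This changes the condition number of $S_b$ by a factor of at most $4^{d-1}$. So both Theorem \ref{thm:upper} and Theorem \ref{thm:lower} hold if $\kappa$ is instead defined as a bound on the condition number of a Jordan basis of $M/\alpha$.
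}\end{rem}

\section{Conclusions}

Given bounds on the size of the Jordan blocks and on the conditioning of a Jordan basis, phase estimation extends to every square matrix and every input state. For fixed $d\geq2$, small constant $\delta$, and large enough $\kappa$, $\alpha/\epsilon$ and $n$, its query complexity is $\Theta((\alpha\kappa^2/\epsilon)^{2d-1})$. In this regime, restricting to real eigenvalues does not lower the worst-case cost.

Some questions are left open. As $\delta\to0$, our two bounds differ by a factor $\delta^{-1}\log^2(1/\delta)$. We have not tried to optimize the dependence of the constants on $d$, or the number of queries to $O_\phi$. Finally, the lower bound concerns $h=d\geq2$. We do not claim that Theorem \ref{thm:upper} is optimal for $d=1$ or for inputs of smaller height.

\appendix

\section{Proof of Lemma \ref{lem:labels}}\label{app:labels}

The numbers $g_a$, $a\in\mathbb Z$, are the Fourier coefficients of the $2\pi$-periodic function given on $[-\pi,\pi]$ by
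\[
g(t)=\sqrt{6\pi/\gamma}\,\max\{0,1-|t|/\gamma\}.
\]
Parseval's identity for $g$ and $g'$, and the formula (\ref{window}), give
\begin{equation}\label{gbounds}
\sum_ag_a^2=2,\qquad\sum_aa^2g_a^2=\frac6{\gamma^2},\qquad0\leq g_a\leq\sqrt\gamma\,\min\Big\{1,\frac4{a^2\gamma^2}\Big\}.
\end{equation}
Hence $\|v(t)\|\leq\sqrt2$ and $\|v'(t)\|\leq\sqrt6/\gamma$. This proves the bounds on $w$ and $\nabla w$.

Now let $t\in[\pi/3,2\pi/3]$. For every $t'$,
\begin{equation}\label{bumps}
\sum_{a\in\mathbb Z}g_a\cos(at)e^{iat'}=\tfrac12\big(g(t'+t)+g(t'-t)\big).
\end{equation}
The two terms on the right have disjoint supports, because $\gamma\leq1/4$. So $\sum_{a\in\mathbb Z}g_a^2\cos^2(at)=1$, and (\ref{gbounds}) gives $0\leq1-\|v(t)\|^2\leq C(\gamma R)^{-3}$.

Let $v_\infty(t)=\sum_{a\in\mathbb Z}g_a\cos(at)\ket{a\bmod L}$. Split the indices with $|a|>R$ into runs of $R$ consecutive integers. The residues modulo $L$ within one run are distinct, so
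\[
\|v_\infty(t)-v(t)\|\leq2\sum_{k\geq1}\sqrt R\,\frac{4\gamma^{-3/2}}{(kR)^2}\leq C(\gamma R)^{-3/2}.
\]
When $\epsilon R$ is large, $v(t)$ is therefore within $C/(\epsilon R)$ of the unit vector $v_\infty(t)/\|v_\infty(t)\|$.

The $k$-th coordinate of the Fourier transform of $v_\infty(t)$ is $L^{-1/2}$ times the value of (\ref{bumps}) at $t'=2\pi k/L$. It vanishes unless $2\pi k/L$ is within $\gamma$ of $\pm t$ modulo $2\pi$. In that case $|\cos(2\pi k/L)-\cos t|\leq\gamma$.

Define $\ket{\tilde\lambda}$ to be the normalization of $\cF\big(v_\infty(\theta_1^\lambda)\otimes v_\infty(\theta_2^\lambda)\big)$. It is within $C/(\epsilon R)$ of $\cF w(\theta^\lambda)$. Every basis state in its support stands for a number within $\sqrt2\gamma\leq\epsilon$ of $\lambda$. \qed

\section{Block-encoding of the linear system}\label{app:encoding}

We describe the three block rows of (\ref{system}) as matrices acting on $u$ and on $\kappa^{-1}\omega F$.

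\begin{enumerate}
\item Let $Z_\omega$ be the matrix of $\omega Z\omega^{-1}$ on $\cB_m$, where values outside the box are read as zero. It is a sum of four terms, each a shift times a diagonal matrix of norm at most $1$. The first block row is $(Z_\omega\otimes I-I\otimes M)^h$, followed by restriction to $\cB_{m-h}$. The convention at the boundary does not affect these coordinates.
\item The second block row is the restriction to the point $0$.
\item The third block row multiplies $u$ by $\omega(0)/\kappa\leq2$. By (\ref{Fw}), it acts on $\kappa^{-1}\omega F$ by averaging over the four sign changes, restricting to $\cB_R$, and multiplying by the numbers $-\omega(0)g_ag_b/\omega(a,b)$. These numbers are bounded. Indeed, $\omega(0)/\omega(a,b)\leq\sqrt{2(1+a^2+b^2)}$, while (\ref{gbounds}) gives $g_ag_b\leq\min\{\gamma,2/\max(|a|,|b|)\}$.
\end{enumerate}

We may pad $\cA$ with zero rows and columns to fit qubit registers. Then $H$ is built by $O(1)$ sums and products from $M$, efficiently computable permutation matrices, and diagonal matrices with bounded, efficiently computable entries. The rules for sums and products of block-encodings \cite{GSLW} give an $O(1)$-block-encoding of $H$ with $O(1)$ queries to $O_M$. The right side of (\ref{regularized}) is prepared with one query to $O_\phi$.

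Since $\|H^{-1}\|\leq1/\tau$, an error of norm $\eta\tau$ in $H$ changes the normalized solution by $O(\eta)$. The proof of Theorem \ref{thm:upper} already allows for an error of this size. As $\eta\tau\geq R^{-O(1)}$, it is enough to compute all entries to $O(\log R)$ bits, and the same accuracy suffices for the block-encoding of $M$. Apart from this arithmetic, the solver of \cite{Costa} uses reflections, rotations and control logic for each query. The final Fourier transform takes $O(\log^2R)$ gates. This gives the gate count in Theorem \ref{thm:upper}.

\end{document}
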